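# Identifying an elliptical copula from a binary mediator in cluster-randomized trials: a lognormal threshold, cluster size, and spillover effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elliptical copula marginal regression model of Tong, Cheng and Li (2026) describes clustered mediators through latent errors whose law is set by a generator function. We ask whether a binary mediator can identify this generator. When prevalence varies between clusters but not within them, the data reveal only diagonal sections of the copula, and existing identification results do not apply. We answer the question for a regular true generator, arbitrary competing generators, and prevalences that cover their full range. With two individuals per cluster, the generator is identified if and only if an explicit tail integral diverges, which places the boundary at lognormal tails. Thus every $t$ copula is identified, whereas the Gaussian and Laplace copulas each share their diagonal with a continuum of other elliptical copulas. Four individuals per cluster always restore identification, and three suffice whenever the latent intracluster correlation is rational. We apply these results to spillover mediation effects when cross-world mediator independence is replaced by latent errors shared across treatment conditions.

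*Keywords:* Binary mediators, diagonal section, elliptical copula marginal regression, intracluster correlation, nonparametric identification, spillover mediation effects

## 1 Introduction

In a cluster-randomized trial (CRT), treatment can affect an individual's outcome through that individual's mediator and through the mediators of other cluster members. VanderWeele et al. (2013) separated these two pathways, and Cheng and Li (2024) constructed efficient estimators for them. Tong, Cheng and Li (2026) extended the decomposition to any number of mediators. Their estimators require the joint distribution of all mediators in a cluster, for which they proposed the *elliptical copula marginal regression* (ECMR) model. Each continuous or binary mediator is a monotone function of a latent error. The errors are jointly elliptical, with a generator $g$ and a matrix of intracluster correlation coefficients (ICCs). They fix $g$ in their analyses and suggest estimating it by sieve likelihood in future work.

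Estimating $g$ presupposes that it is identified. The closest result is due to Derumigny and Fermanian (2022), who recover a regular generator from a two-dimensional section of the copula density. Discrete data need not reveal such a section (Genest and Nešlehová, 2007). For discrete margins, Nasri and Rémillard (2023) studied identification within parametric copula families, and Grønneberg, Moss and Foldnes (2020) showed that a latent correlation is only partially identified from one binary table. Neither addresses an unknown generator.

A CRT supplies many binary tables, because prevalence changes with treatment and cluster characteristics. If members of a cluster share a prevalence, these tables trace out the *diagonal section* of the copula. The unknown generator and the observed diagonal are both functions of one variable, so it is natural to ask whether the second determines the first. For Archimedean copulas, the analogous question reduces to Schröder's functional equation. There, upper tail independence is sufficient for uniqueness, and periodic perturbations give counterexamples in general (Frank, 1996; Alsina, Frank and Schweizer, 2006). To our knowledge, the question has not been posed for elliptical copulas.

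We make three contributions. First, we give a necessary and sufficient condition for identification from clusters of size two. In contrast to the Archimedean case, identification requires heavy tails, and even the independence copula is not determined by its diagonal. Second, we show that clusters of size four identify every regular generator, together with all ICCs for any number of mediators. Third, we translate both results into identification and non-identification statements for spillover mediation effects.

Section 2 sets out the model and assumptions. Section 3 treats clusters of size two, and Section 4 treats larger clusters and multiple mediators. Section 5 turns to the mediation estimands, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Notations and data structure

A generic cluster has treatment $A\in\{0,1\}$, baseline covariates $\mathbf C$, and a bounded size $N$ with largest value $N_{\max}$. Individual $j\in[N]=\{1,\dots,N\}$ has mediators $M_j^k$, $k\in[K]$. Let $Q_j^k(\cdot\mid A,\mathbf C,N)$ be the conditional quantile function of $M_j^k$, which is non-constant and otherwise unrestricted.

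**Assumption 1** (*ECMR model*). We have $M_j^k=Q_j^k\{1-S(X_j^k)\mid A,\mathbf C,N\}$. The latent vector $\mathbf X=(X_j^k:k\in[K],j\in[N_{\max}])$ is independent of $(A,\mathbf C,N)$. It has a centered elliptical density with generator $g$, marginal survival function $S$, and positive definite correlation matrix $(\mathcal Q_0-\mathcal Q_1)\otimes\mathbf I+\mathcal Q_1\otimes\mathbf 1\mathbf 1^\top$.

The generator of a subvector depends on its dimension, but every version determines and is determined by $S$ (Cambanis, Huang and Simons, 1981). Rescaling $\mathbf X$ does not change the model. We therefore call $g$ *identified* if every model that satisfies Assumption 1 and gives the same observed-data law has the same $S$ up to scale.

Let the first mediator be binary, and drop its superscript. Write $\rho=(\mathcal Q_1)_{11}$ for its latent ICC and $f=-S'$ for the marginal density. The diagonal sections $\delta_n$ are defined by
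$$\delta_n\{S(t)\}=S_n(t),\qquad S_n(t)=\Pr(X_1>t,\dots,X_n>t).$$

**Assumption 2-$n$** (*Cluster-level prevalence*). The prevalence $p=\Pr(M_j=1\mid A,\mathbf C,N)$ does not depend on $j$. Moreover, $\Pr(N\ge n)>0$, and given $N\ge n$, the support of $\min(p,1-p)$ is $[0,1/2]$.

A logistic model with a prognostic, normally distributed cluster covariate satisfies the support condition. Proposition 1 below weakens it.

Any $l$ members of a cluster all have mediator one with probability $\delta_l(p)$, and all have mediator zero with probability $\delta_l(1-p)$. Assumption 2-$n$ therefore identifies $\delta_2,\dots,\delta_n$ on $[0,1/2]$. It also identifies $\rho$, through the classical formula
$$\delta_2(1/2)=\frac14+\frac{\arcsin\rho}{2\pi}.\tag{1}$$

Let $g_2$ be the bivariate generator. On the logarithmic scale, define
$$\gamma(x)=g_2(e^{2x}),\qquad F(x)=S(e^x),\qquad F_n(x)=S_n(e^x),\qquad h(x)=-F'(x)/F(x).$$
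The function $h$ is the local tail exponent of the latent error.

**Assumption 3** (*Regularity of the true model*). We have $0\le\rho<1$, and $\gamma$ and $h$ are positive and twice continuously differentiable. In addition:

(a) for all large $x$, $0\le h'(x)\le Ch(x)$ and $|h''(x)|\le Ch(x)$;

(b) as $x\to-\infty$, $\gamma$ is bounded away from zero and $\gamma+|\gamma'|+|\gamma''|=O(|x|)$.

The normal, $t$, Cauchy and Laplace generators listed by Tong, Cheng and Li (2026) satisfy these conditions. Assumption 3 is never imposed on a competing model.

## 3 Identification with $N=2$ individuals: A sharp threshold

For one binary mediator in clusters of size two, $p$ and $\delta_2(p)$ determine the conditional law of the mediators. Identification of $g$ is then equivalent to uniqueness of the generator with a given diagonal.

**Theorem 1.** *Let $K=1$ and $N=2$. Under Assumptions 1, 2-2 and 3, the generator is identified if and only if*
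$$\int_0^\infty\frac{dx}{h(x)}=\int_1^\infty\frac{S(t)}{t^2f(t)}\,dt=\infty.\tag{2}$$
*More precisely:*

*(a) If (2) holds, every bivariate elliptical density whose copula has diagonal $\delta_2$ has correlation $\rho$ and, up to scale, generator $g_2$.*

*(b) If (2) fails, there is a continuum of generators, distinct up to scale and positive and continuous on $(0,\infty)$, whose copulas with correlation $\rho$ have diagonal $\delta_2$ on all of $[0,1]$.*

Table 1 applies the criterion. Its last row locates the boundary at lognormal-type tails, $b=2$.

**Table 1.** Identification from a binary mediator in clusters of size two.

| Generator | $h(x)$ as $x\to\infty$ | Identified |
|---|---|---|
| $t$ with $\nu$ degrees of freedom, including Cauchy | tends to $\nu$ | Yes |
| Symmetric Laplace | order $e^x$ | No |
| Normal | order $e^{2x}$ | No |
| $g_2(s)\propto\exp[-\{\log(e+s)\}^b]$, $b>1$ | order $x^{b-1}$ | If and only if $b\le2$ |

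**Remark 1.** Maxwell's theorem says that a spherically symmetric pair with independent coordinates is Gaussian. Theorem 1(b) with $\rho=0$ shows that independence at common thresholds is not enough. There is a non-Gaussian spherically symmetric pair with a positive density such that
$$\Pr(X_1>t,X_2>t)=\Pr(X_1>t)^2\quad\text{for every real }t.$$

The following description of the proof explains the form of (2). Write a competing survival function as $\widetilde S(e^z)=F\{z+u(z)\}$, so that a constant $u$ is a change of scale. For large $h$, equality of the diagonals reads approximately
$$u(z)\approx u(z+L)+\frac{\log\{1+u'(z+L)\}}{2h},\qquad L=\tfrac12\log\frac2{1+\rho}.$$
Without the last term, every $L$-periodic function is a solution. That term is concave in $u'$ and damps oscillations as the equation is iterated inward from infinity. The total damping time is proportional to $\int dx/h(x)$. An oscillation survives exactly when this time is finite.

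## 4 Generalization to $N\ge3$ individuals and multiple mediators

The $n$th diagonal has its own period,
$$L_n=\tfrac12\log\frac n{1+(n-1)\rho},$$
which is half the logarithm of the usual effective sample size of $n$ clustered observations. A perturbation that preserves several diagonals must respect several periods. We prove that $L_2$, $L_3$ and $L_4$ are never integer multiples of one number, which leads to the next result.

**Theorem 2.** *Let $K\ge1$, with mediators $2,\dots,K$ of any type. Under Assumptions 1, 2-$n$ and 3, the generator and both matrices $\mathcal Q_0,\mathcal Q_1$ are identified in each of the following cases:*

*(a) $n=4$;*

*(b) $n=3$ and $L_3/L_2$ is irrational, which holds for every rational or transcendental $\rho\in[0,1)$;*

*(c) $n=2$ and (2) holds.*

Assumption 2-$n$ calls for arbitrarily extreme prevalences. These are unnecessary if attention is restricted to scale mixtures of normals, a class that contains the normal, $t$, Cauchy and Laplace laws.

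**Proposition 1.** *Suppose that the true and competing latent laws are normal scale mixtures. Then Theorem 2 remains valid if the support in Assumption 2-$n$ merely has an accumulation point in $(0,1/2)$.*

Within this class, clusters of size four and an arbitrarily short interval of prevalences identify every regular generator. The alternatives in Theorem 1(b) are not claimed to belong to this class.

**Remark 2.** Theorem 2 also allows individual-specific prevalences $p_j$, provided the support of $(p_1,\dots,p_n)$ given $N\ge n$ contains $(p,\dots,p)$ for all $p\in[0,1/2]$. Continuity of the copula then identifies the diagonals. Theorem 1(b) is specific to common prevalences.

## 5 Spillover mediation effects under shared latent errors

Let $M_j^k(a)$ and $Y_j(a,\mathbf m)$ be the potential mediators and outcomes. For $\mathcal U\subseteq[K]\times[N]$, let $\mathbf M[\mathcal U]$ take its control values on $\mathcal U$ and its treated values elsewhere. Every indirect, interaction, spillover and individual effect of Tong, Cheng and Li (2026) is a function of means of the form
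$$\theta=E\Big\{N^{-1}\sum_{j=1}^NY_j(1,\mathbf M[\mathcal U_j])\Big\}.\tag{3}$$
Their $\theta_1(1,\mathbf a_{\mathcal J})$ has $\mathcal U_j=\mathcal J\times[N]$. Their $\theta_2(k,\mathcal J)$ has $\mathcal U_j=\{(\mathcal J\cup\{k\})\times[N]\}\setminus\{(k,j)\}$.

They identify $\theta_2$ by assuming that the control and treated parts of $\mathbf M[\mathcal U_j]$ are conditionally independent. Unmeasured cluster features that persist under both treatments can violate this assumption, and Ohnishi, Daniels and Li (2026) treat the resulting dependence as a sensitivity parameter. Another option is to read the ECMR equation as structural, which is a form of rank invariance (Heckman, Smith and Clements, 1997).

**Assumption 4** (*Shared latent errors*).

(a) $M_j^k(a)=Q_j^k\{1-S(X_j^k)\mid a,\mathbf C,N\}$ for $a=0,1$, with the same $\mathbf X$.

(b) Consistency holds, $A$ is independent of all baseline and potential variables jointly, and $Y_j(a,\mathbf m)\perp\{\mathbf M(0),\mathbf M(1)\}\mid A,\mathbf C,N$.

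(c) Given $(\mathbf C,N)$, the law of each $\mathbf M[\mathcal U_j]$ is absolutely continuous with respect to that of $\mathbf M(1)$.

Part (a) is also an untestable cross-world assumption. It permits persistent cluster effects, and it makes all indirect effects vanish when treatment leaves the conditional margins unchanged. For a binary mediator, however, it does not by itself identify (3). The event $\{M_1(1)=1,M_2(0)=1\}$ involves two different prevalences, so its probability is a value of the copula off the observed diagonal.

**Theorem 3.** *(a) Under Assumption 4 and the conditions of Theorem 2 or Proposition 1, every mean (3) is identified by*
$$\theta=E\Big[N^{-1}\sum_{j=1}^N\int\eta_j\{1,\mathbf m_j(\mathbf x),\mathbf C,N\}\,dP_{\mathbf X}(\mathbf x)\Big].$$
*Here $\eta_j(1,\mathbf m,\mathbf C,N)=E(Y_j\mid A=1,\mathbf M=\mathbf m,\mathbf C,N)$, and $\mathbf m_j(\mathbf x)$ is the value of $\mathbf M[\mathcal U_j]$ given by Assumption 4(a) at $\mathbf X=\mathbf x$.*

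*(b) Let $K=1$ and $N=2$, and let the true generator be normal. For every $\rho\in[0,1)$, there is a trial satisfying Assumptions 1, 2-2, 3 and 4 in which the spillover mediation effect is not identified when the generator is unknown.*

## 6 Conclusion

Whether a binary mediator identifies the ECMR generator depends on tail weight and cluster size. Pairs suffice exactly when (2) holds, and clusters of size four suffice for every regular generator. With shared latent errors, identification of the generator yields the entire spillover-aware decomposition.

These results concern population laws and do not give convergence rates for a sieve estimator. They also leave open clusters of size three when (2) fails and $\rho$ is one of the countably many irrational algebraic values with $L_3/L_2$ rational.

---

# SUPPLEMENTARY MATERIAL

## S1 Summary

Section S2 relates the diagonals to the marginal law and verifies Table 1. Section S3 proves the main results. Positive constants $c,C$ may change from line to line. We write $L=L_2$, $\lambda=e^L$ and $\rho=\cos2\alpha$, so that $\lambda=\sec\alpha$.

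## S2 Supporting information for the ECMR model

### S2.1 An integral identity for the diagonal

**Lemma 1.** *Every centered elliptical density with exchangeable correlation $\rho$ satisfies*
$$F_2(x)=\mathcal KF(x):=\int_L^\infty F(x+y)\kappa(y)\,dy,\qquad\kappa(y)=\frac{2\tan\alpha}{\pi}\frac{e^y}{(e^{2y}-1)\sqrt{e^{2y}-\lambda^2}}.\tag{S1}$$
*For each $\varepsilon>0$, there is $c_\varepsilon>0$, depending only on $(n,\rho,\varepsilon)$, such that*
$$c_\varepsilon F(x+L_n+\varepsilon)\le F_n(x)\le F(x+L_n).\tag{S2}$$

For the normal law, the derivative of (S1) is equivalent to the formula of Craig (1991).

*Proof.* Write $(X_1,X_2)=R(\cos(\Theta-\alpha),\cos(\Theta+\alpha))$, with $\Theta$ uniform and independent of $R$. Set $\arccos s=0$ for $s>1$. For $t>0$,
$$S(t)=\pi^{-1}E\arccos(t/R),\qquad S_2(t)=\pi^{-1}E\{\arccos(t/R)-\alpha\}_+.\tag{S3}$$
It suffices to show, for $0<s\le1/\lambda$, that
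$$\arccos s-\alpha=\int_L^\infty\arccos(se^y)\kappa(y)\,dy.$$
Both sides vanish at $s=1/\lambda$. With $w=e^{2y}$, the derivative of the right side is
$$-\frac{\tan\alpha}{\pi s}\int_{\lambda^2}^{s^{-2}}\frac{dw}{(w-1)\sqrt{(w-\lambda^2)(s^{-2}-w)}}=-\frac{\tan\alpha}{s\sqrt{(\lambda^2-1)(s^{-2}-1)}}=-\frac1{\sqrt{1-s^2}}.$$
This proves (S1).

The minimum of $X_1,\dots,X_n$ is at most their mean, which is distributed as $e^{-L_n}X_1$. This gives the upper bound in (S2). For the lower bound, write $(X_1,\dots,X_n)=R_n\mathbf W$ in radial form. The vector $\mathbf W$ is independent of $R_n$, satisfies $|W_1|\le1$, and has $e^{-L_n}\mathbf 1$ in its support. Hence $\Pr(R_n>t)\ge S(t)$, and we can take $c_\varepsilon=\Pr(\min_jW_j>e^{-L_n-\varepsilon})$. ∎

We use four properties that follow from the formula for $\kappa$:

- $\kappa$ is decreasing;
- $\kappa(y)\le Ce^{-2y}$ for $y\ge2L$;
- $e^y\kappa(y)$ is a probability density on $(L,\infty)$;
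- $\log\{\sqrt\xi\,\kappa(L+\xi)\}$ is Lipschitz on $(0,\infty)$.

### S2.2 Verification of Table 1

For the Laplace law, $S(t)=e^{-\sqrt2t}/2$ for $t>0$, so $h(x)=\sqrt2e^x$. The expansion of $\gamma(x)=K_0(\sqrt2e^x)/\pi$ at $-\infty$ gives Assumption 3(b).

The other generators are positive and smooth at zero, and $\Lambda(x)=-2x-\log\gamma(x)$ is convex. By (S3),
$$F(x)=2\int_0^\infty e^{-\Lambda(x+y)}\arccos(e^{-y})\,dy.$$
Convolution preserves log-concavity, so $h'\ge0$. Let $\xi$ have density proportional to the integrand. With derivatives of $\Lambda$ evaluated at $x+\xi$,
$$h=E\Lambda',\qquad h'=E\Lambda''-\operatorname{Var}\Lambda',\qquad h''=E\Lambda'''-3\operatorname{Cov}(\Lambda',\Lambda'')+E(\Lambda'-h)^3.$$
For the $t$ law, these derivatives are bounded and $\Lambda'\to\nu$. In the remaining cases, $\Lambda'\to\infty$ and $\Lambda''+|\Lambda'''|=O(\Lambda')$. Since $\arccos(e^{-y})/y$ decreases, $\xi$ is stochastically smaller than a gamma variable with shape 2 and rate $\Lambda'(x)$. Thus $h=\Lambda'(x)+O(1)$ and $h',h''=O(h)$.

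## S3 Proofs of technical results

### S3.1 Preliminary

Consider a competitor with the same $\delta_2$, and put $G(z)=\widetilde S(e^z)$. Its correlation is $\rho$ by (1). If it had bounded support, (S1) would give $\delta_2(p)=0$ for some $p>0$, contrary to Assumption 3. By (S3), $G$ therefore decreases continuously and strictly from $1/2$ to $0$. We can write
$$G=F\circ\sigma,\qquad\sigma(z)=z+u(z),$$
where $\sigma$ is an increasing homeomorphism of $\mathbb R$. The generators agree up to scale exactly when $u$ is constant.

Equality of the diagonals means $\mathcal KG=F_2\circ\sigma$. Equivalently,
$$u=\mathcal Tu,\qquad\mathcal Tv(z)=F_2^{-1}\Big[\int_L^\infty F\{z+y+v(z+y)\}\kappa(y)\,dy\Big]-z.\tag{S4}$$
The operator $\mathcal T$ preserves order and fixes constants. The value $\mathcal Tv(z)$ depends only on $v$ on $[z+L,\infty)$.

Suppose that the $n$th diagonals agree. Applying (S2) to both laws gives
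$$c_\varepsilon F\{\sigma(z)+L_n+\varepsilon\}\le F\{\sigma(z+L_n)\},\qquad c_\varepsilon F\{\sigma(z+L_n+\varepsilon)\}\le F\{\sigma(z)+L_n\}.$$
Since $h$ is eventually nondecreasing, for large $z$ we obtain
$$\sigma(z+L_n)\le\sigma(z)+L_n+\varepsilon+\frac{C_\varepsilon}{h\{\sigma(z)\}},\qquad\sigma(z+L_n+\varepsilon)\ge\sigma(z)+L_n-\frac{C_\varepsilon}{h\{\sigma(z)\}}.\tag{S5}$$

The next lemma adapts the martingale proof of the Choquet–Deny theorem.

**Lemma 2.** *For a sufficiently large $z_0$, the infimum $\underline u$ and supremum $\overline u$ of $u$ on $[z_0,\infty)$ are finite. If they are equal, $u$ is constant on $\mathbb R$. There is $D<\infty$ such that, for every $\varepsilon>0$ and all sufficiently large $b$, the interval $[b,b+D]$ contains a point with $u<\underline u+\varepsilon$ and a point with $u>\overline u-\varepsilon$.*

*Proof.* Monotonicity of $\sigma$ and (S5) give
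$$|u(z+y)-u(z)|\le C(1+y),\qquad z\ge z_0,\ y\ge0.\tag{S6}$$
Put $x=\sigma(z)$. Let $w(z,y)>0$ be the average of $-F'$ between $x+y$ and $\sigma(z+y)$. Let $q(z,\cdot)$ be the probability density on $(L,\infty)$ proportional to $w(z,\cdot)\kappa$. Subtracting $\mathcal KF(x)$ from $\mathcal KG(z)$ yields
$$u(z)=\int_L^\infty u(z+y)q(z,y)\,dy.\tag{S7}$$

We first bound $q$. For fixed $d$, (S6) and the positive lower bound on $h$ give $w(z,y)\ge c_dF(x+y)$ on $[L,d]$. In particular, $\int w\kappa\ge cF(x+2L)$.

If $h$ is bounded at infinity, then $w\le CF(x)$ and $F(x+y)\ge c_dF(x)$ for $y\le d$. Hence
$$q\le C\kappa\ \text{ on }(L,\infty),\qquad q\ge c_d\kappa\ \text{ on }(L,d].\tag{S8}$$
If $h\to\infty$, then (S5) gives $\sigma(z+5L)\ge x+3L$ for large $z$. Assumption 3(a) gives $F(s-L)/F(s)\ge Lh(s-L)\ge ch(s)$, so $-F'(s)\le CF(s-L)$. Thus $w\le CF(x+2L)$ for $y\ge5L$. In both cases,
$$q(z,y)\le Ce^{-2y},\qquad y\ge5L.$$

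Start a Markov chain at $z\ge z_0$ with increment density $q$, and stop it when it first enters $[b,\infty)$, where $b>z$. Steps exceed $L$, so the stopping time is bounded. The overshoot $\Omega$ satisfies
$$\Pr(\Omega>s)\le C\sum_{i\ge0}e^{-2(s+iL)},\qquad s\ge5L,$$
uniformly in $z$ and $b$. By (S7) and optional stopping, $u(z)=Eu(b+\Omega)$. Now (S6) gives $|u(z)-u(b)|\le C$, which proves boundedness.

Choose $D$ with $\Pr(\Omega\le D)\ge1/2$ uniformly, and choose $z$ with $u(z)<\underline u+\varepsilon/2$. Markov's inequality gives $\Pr\{u(b+\Omega)<\underline u+\varepsilon\}>1/2$. The two events intersect, which supplies the first required point. The argument for $\overline u$ is symmetric. Finally, (S4) extends constancy from a half-line to $\mathbb R$ in steps of length $L$. ∎

**Lemma 3.** *Suppose $h\to\infty$. Let $v$ be twice continuously differentiable, with $|v'|\le1/2$ and $|v''|\le1$ on $[z+L,\infty)$. Put $x=z+L+v(z+L)$ and $H=h(x)$. As $x\to\infty$, uniformly in $v$,*
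$$\mathcal Tv(z)=v(z+L)+\frac{\log\{1+v'(z+L)\}}{2H}+O(H^{-2}),\tag{S9}$$
$$(\mathcal Tv)'(z)=v'(z+L)+O(H^{-1}),\qquad|(\mathcal Tv)''(z)|\le\sup_{[z+L,\infty)}|v''|+O(H^{-1}).\tag{S10}$$

*Proof.* Put $\varsigma(s)=s+v(s)$, $m=\varsigma'(z+L)$, $\psi=-\log F_2$, and
$$\Psi(z)=-\log\int_0^\infty F\{\varsigma(z+L+\xi)\}\kappa(L+\xi)\,d\xi.$$
Regard $\xi$ as a random variable with density proportional to the integrand, and let $\ell(\xi)=\{(h\circ\varsigma)\varsigma'\}(z+L+\xi)$. Since $\ell\ge H/2$ and $\kappa$ decreases, $\xi$ is stochastically smaller than an exponential variable of rate $H/2$. Thus $E(\xi^ie^{C\xi})=O(H^{-i})$ for $i=1,2$.

We have $\Psi'=E\ell(\xi)$ and $\Psi''=E\ell'(\xi)-\operatorname{Var}\ell(\xi)$. By Assumption 3(a), each of $\ell$, $h\circ\varsigma$ and $(h'\circ\varsigma)\varsigma'^2$ differs from its value at $\xi=0$ by $O(H\xi e^{C\xi})$. Hence
$$\Psi'(z)=Hm+O(1),\qquad\Psi''(z)=h'(x)m^2+H\,Ev''(z+L+\xi)+O(1).\tag{S11}$$
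The case $v=0$ shows that $\psi'=H+O(1)$ and $\psi''=h'(x)+O(1)$ within distance $O(1/H)$ of $x-L$.

Next substitute $s=\varsigma(z+L+\xi)-x$. The Lipschitz property of $\log\{\sqrt\xi\,\kappa(L+\xi)\}$ gives
$$\kappa(L+\xi)\,d\xi=m^{-1/2}e^{O(s)}\kappa(L+s)\,ds.$$
The same moment bound then yields $\Psi(z)=\psi(x-L)+\frac12\log m+O(1/H)$. Solving $\psi\{z+\mathcal Tv(z)\}=\Psi(z)$ gives (S9). Differentiating this equation once and twice, and using (S11) and $h'(x)=O(H)$, gives (S10). ∎

### S3.2 Proof of Theorem 1(a)

Suppose that $\Delta=\overline u-\underline u>0$. Since $\sigma$ increases, $u(z-s)\le u(z)+s$ for $s\ge0$. Every sufficiently large point with $u<\underline u+\Delta/4$ is therefore the right endpoint of an interval of length $\Delta/4$ on which $u\le\overline u-\Delta/2$. Call such an interval *low*.

*Case 1: $h$ is bounded at infinity.* By Lemma 2, there are arbitrarily large $z$ with $u(z)>\overline u-\varepsilon$, and $[z+L,z+L+\Delta+D]$ contains a low interval. Equations (S7) and (S8) give $\overline u-u(z)\ge c$, with $c$ independent of $\varepsilon$. This is a contradiction for small $\varepsilon$.

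*Case 2: $h\to\infty$.* We regard (S9) as a monotone scheme for the equation $B_s=\frac12\log(1+B_d)$ and compare $u$ with a supersolution, in the manner of Barles and Souganidis (1991).

Let $z^*$ be the midpoint of a low interval. Define
$$B(s,d)=\overline u-c_0+\tfrac12\Big\{\sqrt{w_s^2+(d+s/2)^2}-w_s\Big\},\qquad w_s=1+s/16.$$
For small $c_0>0$, depending only on $\Delta$, we have $u(z)\le B(0,z-z^*)$ on $[z_0,\infty)$. Also $|B_d|\le1/2$, $|B_{dd}|\le1/2$, and
$$B_s=\tfrac12B_d-\tfrac1{32}\Big(1-\sqrt{1-4B_d^2}\Big)\ge\tfrac12\big(B_d-B_d^2/4\big)\ge\tfrac12\log(1+B_d).\tag{S12}$$

Set $\bar s=8D^2/c_0$, $\tau_i=1/h(z^*-iL)$ and $s_i=\sum_{l<i}\tau_l$. Let $i^*$ be the first index with $s_{i^*}\ge\bar s$. Condition (2) ensures that $i^*$ exists for large $z^*$, and that $z^*-i^*L\to\infty$ as $z^*\to\infty$. We claim that
$$u(z)\le v_i(z):=B(s_i,z-z^*+iL)+e_i,\qquad z\ge z_0,\ 0\le i\le i^*,\tag{S13}$$
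where $0=e_0\le\dots\le e_{i^*}$ and $e_{i^*}\to0$ as $z^*\to\infty$.

Assume (S13) for $i$, with $e_i\le1$, and put $d=z-z^*+(i+1)L$. If $B(s_{i+1},d)\ge\overline u$, the next inequality is immediate. Otherwise $d$ is bounded, so $x=z+L+v_i(z+L)$ lies within a fixed distance $b$ of $z^*-iL$. By $u=\mathcal Tu\le\mathcal Tv_i$, (S9), (S12) and Taylor's theorem in $s$,
$$u(z)\le B(s_{i+1},d)+e_i+C\tau_i^2+C|1/h(x)-\tau_i|.$$
We may therefore take
$$e_{i+1}=e_i+C\tau_i^2+C\Big\{\frac1{h(z^*-iL-b)}-\frac1{h(z^*-iL+b)}\Big\}.$$
We can enlarge $b$ to a multiple of $L$, so that the terms in braces telescope. Since $\sum_{i<i^*}\tau_i\le\bar s+1$, it follows that $e_{i^*}\le C/h(z^*-i^*L-b)\to0$. This proves the claim.

On the interval $|d+s_{i^*}/2|\le D$, (S13) gives
$$u\le\overline u-c_0+4D^2/\bar s+o(1)=\overline u-c_0/2+o(1).$$
This interval has length $2D$ and moves to infinity with $z^*$, contradicting Lemma 2. Hence $\Delta=0$ and $u$ is constant. ∎

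### S3.3 Proof of Theorem 1(b)

Now $J(z)=\int_z^\infty dx/h(x)$ is finite, so $h\to\infty$. We construct a non-constant solution of (S4), and then show that it comes from an elliptical density. Constants in this subsection do not depend on the small amplitude $\varepsilon$.

**Step 1: An oscillating solution.** Let $\Pi(z)=\sin(2\pi z/L)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,-L]$ and one on $[0,\infty)$. For large $Z$, the equation
$$u_Z(z)=\chi(z-Z)\,\varepsilon\Pi(z)+\{1-\chi(z-Z)\}\mathcal Tu_Z(z)$$
defines a twice continuously differentiable function recursively from right to left. Order preservation gives $|u_Z|\le\varepsilon$.

On $[Z-L,\infty)$, Lemma 3 applied to $\varepsilon\Pi$ gives $|u_Z-\varepsilon\Pi|\le C/h(Z)$ and $|u_Z'|+|u_Z''|\le C\varepsilon+C/h(Z)$. Each further step to a point $z$ adds at most $C/h(z)$ to these bounds. Since $\sum_{i\ge0}1/h(z+iL)\le CJ(z)$,
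$$|u_Z(z)-\varepsilon\Pi(z)|\le CJ(z),\qquad|u_Z'(z)|+|u_Z''(z)|\le C\varepsilon+CJ(z)\le\tfrac12\tag{S14}$$
for $z\ge z_1$. Here $z_1$ is chosen large and $\varepsilon$ small enough for the last inequality, which keeps Lemma 3 applicable throughout the induction.

By the Arzelà–Ascoli theorem, a subsequence converges as $Z\to\infty$ to a solution $u$ of (S4) on $[z_1,\infty)$. Its derivative is Lipschitz, and (S14) persists. From now on, second derivatives of $u$ are understood almost everywhere.

Extend $u$ to $\mathbb R$ by (S4), so that $|u|\le\varepsilon$, and put $\sigma(z)=z+u(z)$ and $G=F\circ\sigma$. Differentiating $F_2\circ\sigma=\mathcal KG$ shows, one step at a time, that $\sigma'>0$. It also shows that $u'$ and $u''$ are bounded on each right half-line, uniformly in $\varepsilon$.

By (S14), $u-\varepsilon\Pi\to0$ at infinity. The limiting oscillation $2\varepsilon$ is unchanged by rescaling, so different amplitudes give laws that are distinct up to scale.

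**Step 2: The candidate generator.** Put $\widetilde S(t)=G(\log t)$ and $\widetilde f=-\widetilde S'$ for $t>0$. Define the Abel inverse
$$\widetilde\gamma(\log s)=-\frac1\pi\int_s^\infty\frac{\widetilde f'(t)}{\sqrt{t^2-s^2}}\,dt.\tag{S15}$$
Fubini's theorem gives
$$\widetilde f(t)=2\int_t^\infty\frac{s\,\widetilde\gamma(\log s)}{\sqrt{s^2-t^2}}\,ds.$$
Suppose that $\widetilde\gamma>0$. Since $\widetilde S(0+)=1/2$, the function $\widetilde\gamma(\log\|\mathbf x\|)$ is then a spherical probability density on $\mathbb R^2$ with marginal survival function $\widetilde S$. By Lemma 1 and (S4), the associated copula with correlation $\rho$ has diagonal $\delta_2$ on $[0,1/2]$. The symmetry $\delta_2(1-p)=1-2p+\delta_2(p)$ extends this to $[0,1]$. It remains to prove positivity.

**Step 3: Positivity away from the origin.** At $z=\log t$,
$$-t^2\widetilde f'(t)=G''-G'=hF\,\{(h-h'/h)\sigma'^2+\sigma'-u''\},$$
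where $h$, $h'$ and $F$ are evaluated at $\sigma(z)$. By (S14), this is positive beyond a fixed $z_2$. Hence $\widetilde\gamma>0$ on $[z_2,\infty)$.

As $\varepsilon\to0$, the bounds on $u$ and $u''$ imply that $u'\to0$ uniformly on right half-lines. Thus $\widetilde f\to f$ locally uniformly on $(0,\infty)$. Also $t\widetilde f(t)$ and $t^2\widetilde f'(t)$ are uniformly bounded for $t$ bounded away from zero.

The part of (S15) over $[s,s+d]$ is $O(\sqrt d)$, locally uniformly in $s>0$. The rest converges after integration by parts. Therefore $\widetilde\gamma$ is continuous, and
$$\widetilde\gamma\to\gamma\quad\text{uniformly on compact subsets of }\mathbb R.\tag{S16}$$
So $\widetilde\gamma$ is positive on any fixed right half-line once $\varepsilon$ is small.

**Step 4: Behavior at the origin.** Define $\varphi(x)=f(e^x)$ and $r(x)=-e^{-2x}(F-\mathcal KF)'(x)$. Define $\widetilde\varphi$ and $\widetilde r$ in the same way from $G$. Differentiating the difference of the two expressions in (S3) gives
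$$r(x)=\mathcal A\gamma(x):=\int_0^L\gamma(x+y)a(y)\,dy,\qquad a(y)=\frac{2e^{2y}}{\sqrt{e^{2y}-1}}.$$
This calculation and (S1) are linear in the radial measure, so $\widetilde r=\mathcal A\widetilde\gamma$ regardless of the sign of $\widetilde\gamma$. Moreover,
$$\widetilde\varphi=(\varphi\circ\sigma)e^u\sigma',\qquad\widetilde r=(r\circ\sigma)e^{2u}\sigma'.\tag{S17}$$
As $x\to-\infty$, Assumption 3(b) shows that $r,r',r''=O(|x|)$ and that $\varphi$ is bounded away from zero.

The definition of $\widetilde r$ can be written as the renewal equation
$$\widetilde\varphi(z)=\int_L^\infty\widetilde\varphi(z+y)e^y\kappa(y)\,dy+b(z),\qquad b(z)=e^z\widetilde r(z)=\omega\{\sigma(z)\}\widetilde\varphi(z),\tag{S18}$$
where $\omega(x)=e^xr(x)/\varphi(x)$. We use the following theorem (Stone, 1966; Asmussen, 2003, Section VII.2):

> If a probability density on $(0,\infty)$ has mean $\mu$ and a finite exponential moment, its renewal measure is $dy/\mu+\mathsf W(dy)$, where $\int e^{\beta y}|\mathsf W|(dy)<\infty$ for some $\beta>0$.

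This applies to $e^y\kappa(y)$, and we take $\beta<1/2$. Since $\widetilde\varphi$ vanishes at $+\infty$, iteration of (S18) gives
$$\widetilde\varphi(z)=\mu^{-1}\int_z^\infty b(s)\,ds+\int b(z+y)\,\mathsf W(dy).$$
Consequently,
$$|b(z)|+|b'(z)|\le Ce^{\beta z}\text{ on }\mathbb R\quad\Longrightarrow\quad|\widetilde\varphi'(z)|\le Ce^{\beta z}.\tag{S19}$$
On right half-lines, $b$ and $b'$ are uniformly bounded by Step 3 and (S18). The premise therefore needs checking only at $-\infty$.

For $u=0$, the premise holds because $b=e^zr$. Thus $\varphi'=O(e^{\beta x})$, and so $\omega,\omega'=O(e^{x/2})$ at $-\infty$.

For the constructed $u$, (S18) gives, for sufficiently negative $z$,
$$(1-Ce^{z/2})\widetilde\varphi(z)\le\sup_{[z+L,\infty)}\widetilde\varphi.$$
The errors are summable over steps of length $L$, so $\widetilde\varphi$ is uniformly bounded. By (S17), so is $\sigma'$. Differentiating (S18) now gives
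$$(1-Ce^{z/2})|\widetilde\varphi'(z)|\le\operatorname*{ess\,sup}_{[z+L,\infty)}|\widetilde\varphi'|+Ce^{z/2},$$
so $\widetilde\varphi'$ is uniformly bounded too. The last expression for $b$ in (S18) verifies the premise of (S19).

It follows that $\Xi=e^u\sigma'=\widetilde\varphi/(\varphi\circ\sigma)$ satisfies $\Xi'=O(e^{\beta z})$ at $-\infty$. Integrating $(e^\sigma)'=e^z\Xi$ gives
$$e^{u(z)}=\int_0^\infty e^{-y}\Xi(z-y)\,dy.$$
Hence $u'=O(e^{\beta z})$, and $\sigma'=\Xi e^{-u}$ gives $u''=O(e^{\beta z})$.

Let $u_-=\lim_{z\to-\infty}u(z)$, $\gamma_*(z)=e^{2u_-}\gamma(z+u_-)$ and $\Gamma=\widetilde\gamma-\gamma_*$. Differentiating (S17), we conclude that
$$|(\mathcal A\Gamma)'(z)|=|\widetilde r'(z)-e^{2u_-}r'(z+u_-)|\le Ce^{\beta z/2},\qquad z\le0.\tag{S20}$$

**Step 5: Positivity near the origin.** Since $\rho\ge0$, we have $e^{2L}\le2$, so $a$ decreases on $(0,L)$. This gives a minimum principle:

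> If $W$ is continuous and positive on $[z_3-1,z_3+L+1]$, continuous to the left of it, and $\mathcal AW$ is nonincreasing on $(-\infty,z_3+1]$, then $W\ge0$ on $(-\infty,z_3]$.

To prove it, replace $W$ by a narrow mollification, which commutes with $\mathcal A$. If the mollified function had a largest zero $z\le z_3$, integration by parts would give
$$(\mathcal AW)'(z)=W(z+L)a(L)-\int_0^LW(z+y)a'(y)\,dy>0,$$
a contradiction. Letting the width of the mollifier tend to zero proves the principle.

Choose $c_1>0$ such that $\gamma_*\ge3c_1$ on $(-\infty,0]$ for all small $\varepsilon$. By (S20), there is a fixed $C_1$ for which
$$W(z)=\Gamma(z)+2c_1-C_1e^{\beta z/2}$$
has $\mathcal AW$ nonincreasing on $(-\infty,0]$. Fix $z_3<-L-1$ with $C_1e^{\beta(z_3+L+1)/2}\le c_1$. By (S16) and $|u_-|\le\varepsilon$, we have $|\Gamma|<c_1$ on $[z_3-1,z_3+L+1]$ for small $\varepsilon$.

The minimum principle gives $\Gamma\ge-2c_1$, and hence $\widetilde\gamma\ge c_1$, on $(-\infty,z_3]$. Step 3 covers $[z_3,\infty)$. Thus every sufficiently small $\varepsilon>0$ gives a valid generator. ∎

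### S3.4 Proof of Theorem 2

**Lemma 4.** *For $\rho\in[0,1)$, at least one of $L_3/L_2$ and $L_4/L_2$ is irrational. If $L_3/L_2$ is rational, then $\rho$ is algebraic and irrational.*

*Proof.* Put $v_n=e^{-2L_n}=1-(1-\rho)(1-1/n)$. If both ratios are rational, then $(v_2,v_3,v_4)=(\zeta^i,\zeta^l,\zeta^m)$ for some $\zeta\in(0,1)$ and integers $0<i<l<m$. Eliminating $\rho$ gives
$$3\zeta^l-4\zeta^i+1=0,\qquad2\zeta^m-3\zeta^i+1=0.\tag{S21}$$
The leading coefficients show that $3\zeta$ and $2\zeta$ are algebraic integers, and hence so is $\zeta$. Its norm is a nonzero integer and $\zeta<1$, so some conjugate $\zeta_*$ has $|\zeta_*|>1$. Write $|\zeta_*|^2=\zeta^{-s}$ with $s>0$.

The conjugate also satisfies (S21). With $w=2(1-\zeta_*^i)$, the numbers $1,\zeta_*^i,\zeta_*^l,\zeta_*^m$ are therefore the values of $1-wt$ at $t=0,\frac12,\frac23,\frac34$. The real quadratic $|1-wt|^2$ thus agrees with $\{1-(1-\rho)t\}^{-s}$ at four points. The latter has a strictly positive third derivative, contradicting Rolle's theorem.

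If $L_3/L_2$ is rational, the first equation in (S21) holds with coprime $i,l$. So $\zeta$ and $\rho$ are algebraic. If $\rho$ were rational, then $\zeta^i$, $\zeta^l$ and hence $\zeta$ would be rational. The rational root theorem would force $\zeta=1/3$, contradicting $v_2\ge1/2$. ∎

*Identification of the generator.* If (2) holds, apply Theorem 1(a). Otherwise $h\to\infty$. In cases (a) and (b), Lemma 4 or the hypothesis supplies an identified diagonal $\delta_m$ with $L_m/L$ irrational.

Fix $\varepsilon>0$. The numbers $iL_m-lL$, for positive integers $i,l$, are dense in $\mathbb R$. There is consequently a finite set of pairs such that each $d\in[0,2D]$ satisfies
$$d+\varepsilon/2<iL_m-lL<d+\varepsilon$$
for one of them. Iterating the two inequalities in (S5) gives, uniformly in $d$ as $z\to\infty$,
$$\sigma(z+d)+lL-o(1)\le\sigma(z+d+lL+\varepsilon/2)\le\sigma(z+iL_m)\le\sigma(z)+iL_m+o(1).$$
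Thus $u(z+d)-u(z)\le\varepsilon+o(1)$. Lemma 2, applied to two adjacent intervals, gives arbitrarily distant pairs for which this difference exceeds $\overline u-\underline u-2\varepsilon$. Since $\varepsilon$ is arbitrary, $\overline u=\underline u$, and $u$ is constant.

*Identification of the ICCs.* Fix the scale of $S$. Dichotomizing any two mediators at nontrivial thresholds identifies
$$\Pr\{R\cos\Theta>t_1,\ R\cos(\Theta-\vartheta)>t_2\},$$
where $t_1,t_2$ and the law of $R$ are known, and $\cos\vartheta$ is the latent correlation. Given $R$, this probability is the normalized overlap of two arcs whose centers are $\vartheta$ apart. The overlap is nonincreasing in $\vartheta\in(0,\pi)$ and tends to $(\pi-\vartheta)/(2\pi)$ as $R\to\infty$. Since $R$ is unbounded, its expectation is strictly decreasing. Every entry of $\mathcal Q_0$ and $\mathcal Q_1$ is therefore identified. ∎

### S3.5 Proof of Proposition 1

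Write $(X_1,\dots,X_l)=\mathbf Z/V$, where $V>0$ is independent of a normal vector $\mathbf Z$ with density $\phi$. For $t>0$,
$$S_l(t)=E\int_{(1,\infty)^l}(tV)^l\phi(tV\mathbf x)\,d\mathbf x.$$
On a compact subset of the complex sector $|\arg t|<\pi/4$, the integrand is bounded in modulus by a constant times its value at a fixed positive real $t$. Hence $S_l$ is analytic on $(0,\infty)$.

Since $S'<0$, the diagonal $\delta_l=S_l\circ S^{-1}$ is analytic on $(0,1/2)$. Two such diagonals that agree on a set with an interior accumulation point agree on $(0,1/2)$, and by continuity on $[0,1/2]$. This is the only use of the support condition in Theorem 2. ∎

### S3.6 Proof of Theorem 3

For part (a), Assumption 4(b) gives
$$E\{Y_j(1,\mathbf m)\mid\mathbf M(0),\mathbf M(1),\mathbf C,N\}=\eta_j(1,\mathbf m,\mathbf C,N).$$
Assumption 4(c) ensures that this regression is identified where it is needed. Iterated expectation and Assumption 4(a) give the stated formula. The quantile functions are identified by randomization. The law of $\mathbf X$ is identified up to scale by Theorem 2 or Proposition 1, and the formula is invariant to that scale.

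For part (b), let $\mathcal C$ be the Gaussian copula, and let $\widetilde{\mathcal C}$ come from a non-Gaussian generator in Theorem 1(b). We first check that $\widetilde{\mathcal C}\ne\mathcal C$. For $\rho=0$, this is Maxwell's theorem (see Derumigny and Fermanian, 2022, Proposition 5).

For $\rho>0$, equality would give a continuous increasing odd map $T$ that carries the Gaussian pair coordinatewise to the competing pair. In both laws, the second coordinate is conditionally symmetric about $\rho$ times the first. Matching conditional quantiles gives
$$T(\rho x+w)+T(\rho x-w)=2\rho T(x)=2T(\rho x)$$
for all $x,w$. This is Jensen's equation, so $T$ is linear, a contradiction.

Now take $\mathbf C=(p_0,p_1)$, with prevalence $p_a$ under treatment $a$. Let its law be a mixture of the uniform law on $(0,1)^2$ and a point mass where $\widetilde{\mathcal C}\ne\mathcal C$. Choose positive mixture weights such that $E\widetilde{\mathcal C}(p_0,p_1)\ne E\mathcal C(p_0,p_1)$. Randomize $A$, generate the mediators by Assumption 4(a), and set $Y_j(a,\mathbf m)=m_1m_2$.

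Both models satisfy Assumptions 1, 2-2 and 4. They have the same observed-data law because their diagonals agree. Their spillover mediation effects are
$$E\delta_2(p_1)-E\mathcal C(p_0,p_1)\qquad\text{and}\qquad E\delta_2(p_1)-E\widetilde{\mathcal C}(p_0,p_1),$$
which differ. ∎
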